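# Limits of Convex Search for Control Closure Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves limits on the convex search for control closure certificates (C³s), which Murali, Oumer and Zamani proposed for ω-regular controller synthesis. We treat certificates that a set is visited only finitely often. Call a convex set of functions a *relaxation* if all its members satisfy the transition invariant conditions of a C³. For a finite-state linear system, a binary delay line of length $r$ with a clock of period $rk$, exactly $2^{(r-1)(k-1)}$ relaxations are needed to certify all $2^{rk}$ periodic state-tracking specifications from every initial state. The lower bound holds for all templates and multipliers. For exact tracking in a controllable linear system on $[0,1]^4$, no finite number suffices. We then analyze the program used in their experiments, which has constant multipliers and no counters. It has a bounded solution for some choice of multipliers exactly when random inputs, drawn with the program's weights, meet a fixed bound on the number of visits with probability bounded away from zero over the initial states. For invertible controllable linear systems on a compact invariant set, with sampled inputs that affinely span the input space, it has no polynomial solution of any degree unless the set to be avoided is empty.

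## 1 Introduction

We study how much of a controller can be found by a convex search for a control closure certificate. Closure certificates [2] are real-valued functions on pairs of states that describe transition invariants [3]. Murali, Oumer and Zamani [1] extend them to control systems so that one function $\mathcal T$ serves as both proof and controller: input $u$ is allowed in state $x$ when $\mathcal T(x,f(x,u))\ge0$. Since no separate feedback law appears among the unknowns, they can search for both with one sum-of-squares (SOS) program.

**Convex relaxations.** The conditions on $\mathcal T$ contain an existential quantifier and an implication, so they are not convex. In [1], the quantifier is replaced by a weighted sum over sampled inputs, and the implication by an inequality with constant multipliers. The result is a convex set of transition invariants, to which the specification adds ranking constraints. If the search fails, one may raise the degree, change the constants, or let the multipliers depend on the state. We ask how far such improvements can go.

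**Nested decisions.** A convex combination of certificates decides each claim "$y$ may be reached from $x$" by a weighted vote. If reaching $y$ depends on two successive decisions, the vote on $y$ must be consistent with the votes on both decisions. We show that this is a severe restriction. On a delay line of length $r$, once the first $r$ inputs are fixed, a relaxation can leave open at most one input in every $r$. The others must be built into its constraints.

**Our Contributions.** All results concern C³s for finite visits.

- We determine the exact number of relaxations needed for periodic tracking on a clocked binary delay line (Theorem 1). With period $L=r^2$ it is $2^{L-2\sqrt L+1}$, while listing one certificate per specification takes $2^L$. For one delay line with real inputs, no finite number suffices (Theorem 2).
- We give a necessary and sufficient condition for the counter-free program of [1] to have a bounded solution (Theorem 3). The program fails whenever some sampled inputs lead from every state to the undesired set within a bounded number of steps.
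- We show that this program has no polynomial solution for invertible controllable linear systems on a compact invariant set, when the sampled inputs affinely span the input space and the undesired set is nonempty (Theorem 4).

**Related works.** The results in [1] give sufficient conditions and do not measure the loss from convexification. The variants in [4, 5] use several functions to enlarge the class of certificates for verification.

The closest work to Theorem 3 is by Wu et al. [6]. They also replace a quantifier over inputs by an average, and show that controlled reach-avoid is equivalent to reach-avoid with positive probability. We derive a positive-probability criterion from the constraints of [1]. For finite visits, this criterion is much stronger than the existence of a controller. Our proof of sufficiency discounts at each visit to a set, a device used for ω-regular objectives in [12].

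Sets of control Lyapunov functions can be disconnected [7], and obstructions to formulating control problems as linear matrix inequalities are studied in [10]. Nonconvexity alone does not bound the number of programs needed, since a relaxation need only contain one certificate per specification. We know of no earlier bound on that number for closure certificates. Lemma 2 is in the spirit of the doctrinal paradox of judgment aggregation [11]. Convex formulations in other variables, such as densities [8] or occupation measures [9], are not subject to our bounds.

## 2 Preliminaries

We write $\mathbb Z_L$ for the integers modulo $L$. For a function $\mathcal T:\mathcal X\times\mathcal X\to\mathbb R$, let
$$R_{\mathcal T}(x)=\{y\in\mathcal X\mid \mathcal T(x,y)\ge0\}.$$

### 2.1 Discrete-time Control Systems

As in [1], a control system is a tuple $\mathfrak S=(\mathcal X,\mathcal X_0,U,f)$ with states $\mathcal X$, a nonempty set of initial states $\mathcal X_0$, inputs $U$, and a map $f:\mathcal X\times U\to\mathcal X$. We write $x\to x'$, and call $x'$ a *successor* of $x$, if $x'=f(x,u)$ for some $u\in U$. A *path* is an infinite sequence $x_0\to x_1\to\cdots$.

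A *chordless cycle* is a set $C=\{c(t)\mid t\in\mathbb Z_L\}$ of $L$ distinct states such that $c(t)\to c(s)$ holds exactly when $s=t+1$.

### 2.2 Control Closure Certificates

A successor $x'$ of $x$ is a *witness* for $x$ if $x'\in R_{\mathcal T}(x)$ and $R_{\mathcal T}(x')\subseteq R_{\mathcal T}(x)$.

**Definition 1.** A function $\mathcal T$ is *inductive* if every state has a witness. It is *strongly inductive* if, in addition, every successor of $x$ in $R_{\mathcal T}(x)$ is a witness for $x$.

An inductive $\mathcal T$ is a *C³ for* $\mathcal X_{VF}\subseteq\mathcal X$ if there are pieces $\mathcal X_1,\dots,\mathcal X_p$ with union $\mathcal X_{VF}$ and functions $\mathcal V_i\ge0$ with the following property. For all $x_0\in\mathcal X_0$ and all $i$, there is $\xi>0$ such that, for all $z,z'\in\mathcal X_i$,
$$\big(\mathcal T(x_0,z)\ge0\big)\wedge\big(\mathcal T(z,z')\ge0\big)\implies \mathcal V_i(x_0,z')\le\mathcal V_i(x_0,z)-\xi. \tag{1}$$

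The inductive version is [1, Definition 3], and the strongly inductive version is [1, Definition 4]. We take $\xi$ independent of $z,z'$, as the soundness proof in [1] does.

Along a path in which each state is a witness for its predecessor, induction gives
$$x_{n'}\in R_{\mathcal T}(x_n)\quad\text{and}\quad R_{\mathcal T}(x_{n'})\subseteq R_{\mathcal T}(x_n)\qquad\text{for all }n<n'. \tag{2}$$
By (1), such a *witness path* from an initial state visits $\mathcal X_{VF}$ only finitely often.

### 2.3 The Averaged Program

Fix sampled inputs $u_1,\dots,u_m\in U$, positive weights $\mu_t$ normalized to sum to one, pieces $\mathcal X_i$, and positive constants $\tau_1,\tau_2,\alpha_i,\beta_i,\xi$. The *averaged program* asks for $\mathcal T$ and functions $\mathcal Z_i\ge0$ such that, for all $x,y\in\mathcal X$, $u\in U$, $x_0\in\mathcal X_0$ and $z,z'\in\mathcal X_i$,
$$\sum_{t=1}^m\mu_t\,\mathcal T(x,f(x,u_t))\ge0, \tag{3}$$
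$$\mathcal T(x,y)\ge\tau_1\mathcal T(f(x,u),y)+\tau_2\mathcal T(x,f(x,u)), \tag{4}$$
$$\mathcal Z_i(z)-\mathcal Z_i(z')\ge\alpha_i\mathcal T(x_0,z)+\beta_i\mathcal T(z,z')+\xi. \tag{5}$$

These inequalities follow from the SOS constraints of [1, Section 4] when the counter indices are dropped, as they are in the experiments [1, Appendix F]. The constraint for visiting a set $\mathcal X_{INF}$ infinitely often then becomes (5) for the piece $\mathcal X\setminus\mathcal X_{INF}$. We do not treat the version with different functions for different counter values.

### 2.4 Problem Statement

**Definition 2.** A *relaxation* of $\mathfrak S$ is a convex set of inductive functions. When $\mathcal X_0=\mathcal X$, a function *certifies* a chordless cycle $C$ if it is a C³ for $\mathcal X\setminus C$. A relaxation certifies $C$ if one of its members does.

The solutions of (3) and (4) in any linear template form a relaxation. This remains true if the weights and multipliers are arbitrary fixed positive functions of the states and inputs. Convex programs with auxiliary variables are also covered, by projection onto $\mathcal T$.

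We ask how many relaxations are needed to certify a given family of cycles, and when the averaged program is feasible.

## 3 Convex Relaxations of C³s

Throughout this section $\mathcal X_0=\mathcal X$. We first find a restriction on any three certificates in one relaxation, and then use it to count relaxations.

### 3.1 C³s for Three Cycles

**Lemma 1.** *If $\mathcal T$ certifies a chordless cycle $C$, then $R_{\mathcal T}(c)=C$ for every $c\in C$.*

*Proof.* A witness path from any state $x$ eventually stays in $C$, and so passes through every state of $C$ infinitely often. By (2), $C\subseteq R_{\mathcal T}(c)\subseteq R_{\mathcal T}(x)$ for all $c\in C$. If $y\notin C$, then (1) with $x_0=z=z'=y$ shows that $y\notin R_{\mathcal T}(y)$. Taking $x=y$ gives $y\notin R_{\mathcal T}(c)$. ∎

**Lemma 2.** *Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ belong to one relaxation and certify chordless cycles $C_1,C_2,C_3$. Let $v\in C_1\cap C_2\cap C_3$ and $a\in C_1\cap C_2$. Suppose that every path inside $C_1\cup C_2$ contains both $v$ and $a$. Then*
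$$\mathcal T_3(a,y)<0\qquad\text{for every }y\in C_1\setminus(C_2\cup C_3).$$

*Proof.* Every inductive $\mathcal T$ satisfies
$$R_{\mathcal T}(v)\subseteq C_1\cup C_2\implies R_{\mathcal T}(v)=R_{\mathcal T}(a). \tag{6}$$
Indeed, a witness path from $v$ then stays in $C_1\cup C_2$. It reaches $a$ and later returns to $v$, so (2) gives both inclusions.

Let $\mathcal S_s=(1-s)\mathcal T_1+s\mathcal T_2$ for $s\in[0,1]$. Each $\mathcal S_s$ is inductive by convexity, and satisfies the premise of (6) by Lemma 1. That lemma also gives $\mathcal T_1(a,y)\ge0>\mathcal T_2(a,y)$. Hence there is $s^*\in[0,1)$ with $\mathcal S_{s^*}(a,y)=0$ and $\mathcal S_s(a,y)<0$ for $s>s^*$. By (6), $\mathcal S_s(v,y)<0$ for $s>s^*$, and therefore $\mathcal S_{s^*}(v,y)\le0$.

Now let $\mathcal T=(1-\varepsilon)\mathcal S_{s^*}+\varepsilon\mathcal T_3$ with $0<\varepsilon<1$. This function is also inductive. For $z$ outside all three cycles, $\mathcal T(v,z)<0$ by Lemma 1. For the finitely many $z\in C_3\setminus(C_1\cup C_2)$, we have $\mathcal S_{s^*}(v,z)<0$, so $\mathcal T(v,z)<0$ when $\varepsilon$ is small. Thus (6) applies to $\mathcal T$.

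Since $y\notin C_3$, Lemma 1 gives $\mathcal T_3(v,y)<0$, and so $\mathcal T(v,y)<0$. By (6), $0>\mathcal T(a,y)=\varepsilon\mathcal T_3(a,y)$. ∎

### 3.2 C³s for Periodic Tracking

Let $r,k\ge2$ and $L=rk$. The *clocked delay line* $\mathfrak D_{r,k}$ has states $\mathbb Z_L\times\{0,1\}^r$, inputs $\{0,1\}$, and dynamics
$$f\big((t,w_1,\dots,w_r),u\big)=(t+1,w_2,\dots,w_r,u).$$
We call $t$ the *phase*. Representing it by $(\cos(2\pi t/L),\sin(2\pi t/L))$ makes this a linear system on a finite subset of $\mathbb R^{r+2}$.

Each *reference* $\rho\in\{0,1\}^{\mathbb Z_L}$ defines the set
$$C_\rho=\{c_\rho(t)\mid t\in\mathbb Z_L\},\qquad c_\rho(t)=(t,\rho_{t-r},\dots,\rho_{t-1}).$$
To certify $C_\rho$ is to prove that the state can be made to track $\rho$ from some time on. Every transition advances the phase by one, and $C_\rho$ has one state of each phase. Hence $C_\rho$ is a chordless cycle, and every path inside $C_\rho\cup C_{\rho'}$ contains all states of $C_\rho\cap C_{\rho'}$.

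**Lemma 3.** *Let $\Gamma$ be the set of references with $\rho_{t+r}=\rho_t$ for all $t$ not divisible by $r$. There is a relaxation of $\mathfrak D_{r,k}$, consisting of strongly inductive functions, that certifies $C_\rho$ for all $\rho\in\Gamma$.*

The construction is given in Appendix A. The next theorem shows that it is optimal.

**Theorem 1.** *A relaxation of $\mathfrak D_{r,k}$ certifies at most $2^{r+k-1}$ of the $2^{rk}$ cycles $C_\rho$. The least number of relaxations that together certify all of them is exactly*
$$2^{(r-1)(k-1)}.$$
*The number is the same if their members must be strongly inductive.*

*Proof.* Fix a relaxation and values for $\rho_0,\dots,\rho_{r-1}$. Let $\mathcal F$ be the set of references with these first $r$ bits whose cycles it certifies. All these cycles contain the same state $v$ of phase $r$.

Call $t\in\{r,\dots,L-1\}$ a *branching time* if two members $\rho^1,\rho^2$ of $\mathcal F$ agree at $0,\dots,t-1$ and differ at $t$. We claim that all members of $\mathcal F$ then agree at $t-r+1,\dots,t-1$.

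Let $a=c_{\rho^1}(t)=c_{\rho^2}(t)$. Take any $\rho^3\in\mathcal F$, with certificate $\mathcal T_3$ in the relaxation. Since $\mathcal T_3$ is inductive, some successor $y$ of $a$ has $\mathcal T_3(a,y)\ge0$. The two successors of $a$ are $c_{\rho^1}(t+1)$ and $c_{\rho^2}(t+1)$. After exchanging $\rho^1$ and $\rho^2$ if necessary, we have $y\in C_{\rho^1}\setminus C_{\rho^2}$. Lemma 2 forces $y\in C_{\rho^3}$. Thus $\rho^3$ agrees with $\rho^1$ and $\rho^2$ at $t-r+1,\dots,t-1$, which proves the claim.

It follows that distinct branching times differ by at least $r$, so there are at most $k-1$ of them. Two distinct members of $\mathcal F$ first differ at a branching time. Therefore $|\mathcal F|\le2^{k-1}$. Summing over the first $r$ bits gives the bound $2^{r+k-1}$. At least $2^{rk-r-k+1}=2^{(r-1)(k-1)}$ relaxations are thus needed.

For the upper bound, note that $\Gamma$ is a group of order $2^{r+k-1}$ under addition modulo two. For any reference $\sigma$, adding $(\sigma_{t-r},\dots,\sigma_{t-1})$ modulo two to the bits of each state of phase $t$ is an automorphism of the relation $\to$. It sends $C_\rho$ to $C_{\rho+\sigma}$. Definition 1 depends on the dynamics only through $\to$, so Lemma 3 gives one relaxation for each of the $2^{(r-1)(k-1)}$ cosets of $\Gamma$. ∎

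Theorem 1 allows multipliers to be tailored to the dynamics in any way. It does not say that choosing a suitable relaxation from the specification is computationally hard. It says that this choice must already carry $(r-1)(k-1)$ of the $rk$ bits that describe the periodic input.

### 3.3 C³s for Real Inputs

The obstruction needs neither a clock nor a finite state set.

**Theorem 2.** *Consider the controllable linear system $f(x,u)=(x_2,x_3,x_4,u)$ with $\mathcal X=\mathcal X_0=[0,1]^4$ and $U=[0,1]$. Every chordless cycle is certified by some strongly inductive function, not necessarily continuous. No finite family of relaxations certifies all chordless cycles.*

*Proof.* Given $C$, let $d(x)\le4$ be the least number of steps from $x$ to $C$, and set
$$\mathcal T(x,y)=\max\{d(x)-1,0\}-d(y).$$
Every $x$ has a successor in $R_{\mathcal T}(x)$. Every $x'\in R_{\mathcal T}(x)$ has $d(x')\le d(x)$, so $\mathcal T$ is strongly inductive. Condition (1) holds with one piece, ranking function $d$, and $\xi=1$.

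Now take $n\ge1$ relaxations, numbered $0,\dots,n-1$, and let $L=6n$. For $t\in\mathbb Z_L$ with $t\not\equiv5\pmod 6$, choose pairwise disjoint sets $S_t\subseteq[0,1]$, with two elements if $t\equiv4$ and one element otherwise. For $t\equiv5$, put $S_t=[0,1]$. For $\rho\in\prod_tS_t$, let $C_\rho$ consist of the states $c_\rho(t)=(\rho_{t-4},\dots,\rho_{t-1})$.

Three consecutive entries of any such reference determine their position. Indeed, each window of length three has at most one position congruent to $5$. Two equal windows therefore have an offset at which both entries come from the disjoint sets, and these positions must coincide. So the states $c_\rho(t)$ have well-defined phases, and every transition between them advances the phase by one. As before, each $C_\rho$ is chordless, and paths in the union of two of them contain all their common states. The state $v=c_\rho(4)$ is common to all of them.

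We claim that some pair in $S_{6j+4}\times[0,1]$ is not equal to $(\rho_{6j+4},\rho_{6j+5})$ for any reference certified by relaxation $j$. Suppose otherwise, and write $S_{6j+4}=\{b,b'\}$. Let $a$ be the state of phase $6j+5$ whose last entry is $b$. Choose a certified reference $\rho^3$ with $\rho^3_{6j+4}=b'$, and let $\mathcal T_3$ be its certificate in relaxation $j$. There is an input $u$ such that $y=f(a,u)$ satisfies $\mathcal T_3(a,y)\ge0$.

Next choose certified references $\rho^1,\rho^2$ with pairs $(b,u)$ and $(b,u')$, where $u'\ne u$. Both cycles contain $a$, and $y\in C_{\rho^1}\setminus(C_{\rho^2}\cup C_{\rho^3})$. This contradicts Lemma 2 and proves the claim.

Finally, choose a reference whose $j$th pair is missed by relaxation $j$, for every $j$. None of the $n$ relaxations certifies its cycle. ∎

## 4 Computation with Constant Multipliers

We now turn to the averaged program. The set $\mathcal X_0$ is again arbitrary.

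**Lemma 4.** *If $\mathcal X_{VF}\ne\emptyset$ and (3)–(5) hold with $\mathcal T$ bounded, then $\mathcal T$ takes a negative value and $\tau_1\ge1$.*

*Proof.* The first claim is (5) with $z=z'$. By (3), every state $x$ starts a path with $\mathcal T(x_n,x_{n+1})\ge0$ for all $n$. By (4), $\mathcal T(x,y)\ge\tau_1^n\mathcal T(x_n,y)$. If $\tau_1<1$, letting $n\to\infty$ would give $\mathcal T\ge0$ everywhere. ∎

### 4.1 Bounded Templates

Run the system with independent random inputs, choosing $u_t$ with probability $\mu_t$. Let $N$ be the number of times $n\ge0$ with $x_n\in\mathcal X_{VF}$. With the convention $2^{-\infty}=0$, define
$$g(x)=\mathbb E_x\big[2^{-N}\big].$$

**Theorem 3.** *Fix any control system, sampled inputs, weights, and pieces. The averaged program has a solution in bounded functions, for some choice of its constants, if and only if*
$$\inf_{x_0\in\mathcal X_0}g(x_0)>0. \tag{7}$$
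*In that case one may take $\tau_1=\tau_2=\alpha_i=\beta_i=1$.*

Condition (7) is equivalent to the existence of $K$ and $\delta>0$ with $\mathbb P_{x_0}(N\le K)\ge\delta$ for all initial states. No continuity is assumed, so the theorem also applies to products with automata.

*Proof.* Necessity is proved in Appendix B. For sufficiency, put $\bar g(x)=\sum_t\mu_tg(f(x,u_t))$. Conditioning on the first input gives $\bar g=2g$ on $\mathcal X_{VF}$ and $\bar g=g$ elsewhere. Define
$$\mathcal T(x,y)=g(y)-\bar g(x),\qquad \mathcal Z_i=1-g,\qquad \xi=\inf_{\mathcal X_0}g.$$
Then (3) holds with equality. For any states $x,x',y$,
$$\mathcal T(x,y)-\mathcal T(x',y)-\mathcal T(x,x')=\bar g(x')-g(x')\ge0,$$
which gives (4). For $x_0\in\mathcal X_0$ and $z,z'\in\mathcal X_i$,
$$\mathcal Z_i(z)-\mathcal Z_i(z')-\mathcal T(x_0,z)-\mathcal T(z,z')=\bar g(x_0)+\bar g(z)-2g(z)=\bar g(x_0)\ge\xi,$$
which gives (5). ∎

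**Corollary 1.** *Suppose there is $\ell$ such that, from every state, some sequence of at most $\ell$ sampled inputs leads into $\mathcal X_{VF}$. Then the averaged program has no bounded solution, for any weights, constants and pieces.*

*Proof.* From every state, the random run enters $\mathcal X_{VF}$ within $\ell$ steps with probability at least $(\min_t\mu_t)^\ell$. Hence $N=\infty$ almost surely, and $g=0$. ∎

### 4.2 Polynomial Templates

Polynomial solutions face a further restriction. A *trap* is a nonempty compact set $F\subseteq\mathcal X$ with $f(F,u_t)\subseteq F$ for all $t$. If $\mathcal X$ is compact, Zorn's lemma gives a trap that is minimal under inclusion.

**Lemma 5.** *Let $\mathcal T$ and the maps $f(\cdot,u_t)$ be continuous, and let (3) and (4) hold with $\tau_1\ge1$. Then $\mathcal T=0$ on $F\times F$ for every minimal trap $F$.*

*Proof.* We consider only states in $F$ and transitions under sampled inputs. The function $M(x)=\max_{y\in F}\mathcal T(x,y)$ is continuous, and it is nonnegative by (3). By (4),
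$$M(x)\ge M(x')+\tau_2\mathcal T(x,x')\qquad\text{whenever }x\to x'.$$
Averaging and using (3) gives $M(x)\ge\sum_t\mu_tM(f(x,u_t))$. All weights are positive, so the minimizers of $M$ form a trap. Thus $M$ is constant on $F$. The displayed inequality now gives $\mathcal T(x,x')\le0$ on every transition, and (3) gives $\mathcal T(x,x')=0$.

By (4), $\mathcal T(x,y)\ge0$ whenever $y$ is reachable from $x$ in at least one step. The closure of the set of such $y$ is a trap, so $\mathcal T\ge0$ on $F\times F$.

Finally, fix $y\in F$. Since $\bigcup_tf(F,u_t)$ is a trap, $y$ has a predecessor in $F$. The compact set $\{x\in F\mid\mathcal T(x,y)=0\}$ is therefore nonempty. By (4) and nonnegativity it is a trap, so it equals $F$. ∎

**Theorem 4.** *Let $\mathcal X\subseteq\mathbb R^n$ be compact, and let $f(x,u)=Ax+Bu$ map $\mathcal X\times U$ into $\mathcal X$. Suppose that $A$ is invertible, $(A,B)$ is controllable, and the sampled inputs affinely span the input space. If $\mathcal X_{VF}\ne\emptyset$, the averaged program has no solution with polynomial $\mathcal T$, for any degree, weights, constants and pieces.*

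For a scalar input, the spanning assumption says only that at least two values are sampled.

*Proof.* Let $F$ be a minimal trap. We first show that no nonzero polynomial vanishes on $F$. Suppose that $P$ does, and let $d\ge1$ be its degree. Define
$$S=\Big\{\sum_{l=0}^{n-1}A^lBv_l\ \Big|\ v_l\in\{u_1,\dots,u_m\}\Big\}.$$
By controllability and the spanning assumption, $S-S$ spans $\mathbb R^n$. Running $nd$ steps from a state $x\in F$ shows that
$$A^{nd}x+S+A^nS+\dots+A^{n(d-1)}S\subseteq F.$$
Take one finite difference of $P$ in each of the $d$ set summands. This gives $D^dP(z_1,\dots,z_d)=0$ whenever $z_l\in A^{n(l-1)}(S-S)$, where $D^dP$ is the constant $d$th derivative of $P$. Each of these sets spans $\mathbb R^n$, because $A$ is invertible. By multilinearity $D^dP=0$, a contradiction.

Now suppose that a polynomial solution exists. By Lemmas 4 and 5, $\mathcal T$ vanishes on $F\times F$. Applying the preceding fact to each argument in turn gives $\mathcal T\equiv0$. This contradicts Lemma 4. ∎

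## 5 Case Studies

### 5.1 A Thermostat

Let $f(x,u)=(x+u)/2$, $U=\{-1,1\}$, $\mathcal X=\mathcal X_0=[-1,1]$, and $\mathcal X_{VF}=\{x\in\mathcal X\mid |x|\ge3/4\}$. Every state has a successor in $[-1/2,1/2]$. Hence $\mathcal T(x,y)=1/4-y^2$ is a strongly inductive C³, with (1) holding vacuously. However, repeating either input three times leads into $\mathcal X_{VF}$ from any state. By Corollary 1, the averaged program has no bounded solution, whichever inputs are sampled.

Now take $\mathcal X=\mathcal X_0=[-2,2]$ and $\mathcal X_{VF}=[3/2,2]$, and sample both inputs. Every path visits $\mathcal X_{VF}$ at most twice, so Theorem 3 gives a bounded solution. By Theorem 4 there is no polynomial solution, although every controller is correct.

### 5.2 The Hopf System

In the experiments of [1], the input multiplies the state, so the origin is fixed under every input. Thus $\{0\}$ is a minimal trap. On this trap Lemma 5 requires only $\mathcal T(0,0)=0$, which agrees with the zero constant coefficients in [1, Tables 1–3]. The origin also lies outside the set to be avoided, so Corollary 1 does not apply. The thermostat has no such common fixed point.

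## 6 Conclusion

For periodic tracking on the clocked delay line, we determined exactly how far convex relaxations of C³s can be improved. For the counter-free program with constant multipliers, we characterized feasibility in bounded functions and ruled out polynomial solutions for a broad class of linear systems. We leave open the corresponding questions for vector certificates and for certificates with distinct functions for each counter value.

## Appendix A. Proof of Lemma 3

**Coordinates.** Store the input applied at phase $t$ in cell $t\bmod r$. Each transition then overwrites one cell. Write the content of cell $0$ as a sign $b\in\{-1,1\}$, and the contents of cells $1,\dots,r-1$ as $q\in\{0,1\}^{r-1}$. Write the phase as $jr+i$, with $j\in\mathbb Z_k$ and $1\le i\le r$. Let $q^i$ denote $q$ with bit $i$ flipped.

A state $x=(j,i,b,q)$ has the following successors:

- If $i<r$, the *keep* successor $(j,i+1,b,q)$ and the *flip* successor $(j,i+1,b,q^i)$.
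- If $i=r$, the two states $(j+1,1,\pm1,q)$.

We call $(j,b,q)$ the *branch* of $x$. The cycles of the references in $\Gamma$ are the sets
$$\{(j,i,b_j^*,q^*)\mid j\in\mathbb Z_k,\ 1\le i\le r\},$$
where the word $q^*$ and the signs $b_j^*$ are arbitrary.

**The relaxation.** The parameters are positive numbers $W(q)$ and real numbers $h_{j,q}$. Put $e_i(q)=2W(q)-W(q^i)$, and for $x=(j,i,b,q)$ define
$$\mathrm{in}(x)=b\,h_{j,q}+\sum_{l=1}^{i-1}e_l(q),\qquad \mathrm{out}(x)=\sum_{l=i}^{r-1}e_l(q).$$
For $y=(j',i',b',q')$, let
$$\mathcal T(x,y)=\begin{cases}
W(q')-2W(q)&\text{if }q'\ne q,\\
\mathrm{in}(y)&\text{if }q'=q\text{ and the branches differ},\\
\mathrm{in}(y)-\mathrm{in}(x)&\text{if the branches agree and }i<i',\\
\mathrm{in}(y)+\mathrm{out}(x)&\text{if the branches agree and }i\ge i'.
\end{cases}$$
This is linear in the parameters, so these functions form a convex set. Note that $\mathcal T(x,y)=\mathrm{in}(y)$ whenever $i=r$ and $q'=q$.

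**Strong inductiveness.** The values of $\mathcal T(x,\cdot)$ at the two successors of $x$ are $\pm e_i(q)$ if $i<r$, and $\pm h_{j+1,q}$ if $i=r$. One of them is nonnegative.

Suppose that $x\to x'$, $\mathcal T(x,x')\ge0$ and $\mathcal T(x',y)\ge0$. We must show that $\mathcal T(x,y)\ge0$. This is immediate if $y=x'$, so assume $y\ne x'$.

1. *The transition is a flip.* If $q'=q^i$, then $\mathcal T(x,y)=\mathcal T(x,x')$. Otherwise $W(q')\ge2W(q^i)\ge4W(q)$, so $q'\ne q$ and $\mathcal T(x,y)>0$.
2. *It is not a flip, and $q'\ne q$.* Then $\mathcal T(x,y)=\mathcal T(x',y)$.
3. *It is not a flip, $q'=q$, and $y$ is outside the branch of $x'$.* Then $\mathcal T(x,y)=\mathrm{in}(y)=\mathcal T(x',y)$.
4. *It is a keep, and $y$ is in the branch of $x'$.* Either $i'>i+1$ or $i'\le i$. In both cases $\mathcal T(x,y)=e_i(q)+\mathcal T(x',y)$, and $e_i(q)=\mathcal T(x,x')$.
5. *We have $i=r$, and $y$ is in the branch of $x'$.* Then $i'>1$, and $\mathcal T(x,y)=\mathrm{in}(y)=\mathcal T(x,x')+\mathcal T(x',y)$.

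In every case $\mathcal T(x,y)\ge0$.

**Certificates.** Fix $q^*$ and the signs $b_j^*$. For $x=(j,i,b,q)$,
$$\mathcal T(x,x)=b\,h_{j,q}+E(q),\qquad E(q)=2(r-1)W(q)-\sum_{l=1}^{r-1}W(q^l).$$
Choose $W(q)=(2r)^{-\mathrm{dist}(q,q^*)}$, where $\mathrm{dist}$ is the Hamming distance. If $q\ne q^*$, then some $q^l$ has $W(q^l)=2rW(q)$, so $E(q)<0$. For these $q$, put $h_{j,q}=0$. For $q^*$, put $h_{j,q^*}=b_j^*\,(|E(q^*)|+1)$.

Then $\mathcal T(x,x)<0$ for every state outside the chosen cycle. Take each such state as its own piece. Condition (1) holds vacuously, so $\mathcal T$ certifies the cycle. ∎

## Appendix B. Proof of Necessity in Theorem 3

We use two standard facts [13].

- *Maximal inequality.* A nonnegative supermartingale $M_n$ satisfies $\mathbb P(\sup_nM_n\ge\lambda)\le\mathbb E[M_0]/\lambda$ for all $\lambda>0$.
- *Optional sampling.* A submartingale $Y_n$ satisfies $\mathbb E[Y_{\sigma'}\mid\mathcal F_\sigma]\ge Y_\sigma$ for bounded stopping times $\sigma\le\sigma'$.

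If $\mathcal X_{VF}$ is empty, then $g=1$. Otherwise, take a solution with $|\mathcal T|\le H$ and $0\le\mathcal Z_i\le H$. Lemma 4 gives $\tau_1\ge1$. Fix $x_0\in\mathcal X_0$ and consider the random run $x_0,x_1,\dots$.

**A submartingale.** Define
$$Y_n=\tau_2\sum_{l<n}\tau_1^l\,\mathcal T(x_l,x_{l+1}).$$
By (3), this is a submartingale with $Y_0=0$. Iterating (4) gives, for $n\le n'$ and every state $y$,
$$\tau_1^n\mathcal T(x_n,y)\ge Y_{n'}-Y_n+\tau_1^{n'}\mathcal T(x_{n'},y). \tag{8}$$
Take $n=0$ and, by (3), a state $y$ with $\mathcal T(x_{n'},y)\ge0$. This shows that $Y_{n'}\le H$ for all $n'$. Applying (8) with $n'-1$ in place of $n'$ and with $y=x_{n'}$ gives, for $n<n'$,
$$\tau_1^n\mathcal T(x_n,x_{n'})\ge Y_{n'-1}-Y_n+\frac{Y_{n'}-Y_{n'-1}}{\tau_2}. \tag{9}$$

Choose $\eta>0$ so small that $\delta=2\eta(1+1/\tau_2)$ satisfies $(\alpha_i+\beta_i)\delta\le\xi/2$ for all $i$. Let $G$ be the event that $Y_n\ge-\eta$ for all $n$. The maximal inequality for $H-Y_n$ gives
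$$\mathbb P(G)\ge\gamma:=\frac{\eta}{H+\eta}.$$

**Visits between fluctuations.** Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time $n>\sigma_j$ with $|Y_n-Y_{\sigma_j}|>\eta$, or $\infty$ if there is none. Let $J$ be the number of indices $j\ge1$ with $\sigma_j<\infty$.

Suppose that $G$ holds and $\sigma_j<n<n'<\sigma_{j+1}$. The values $Y_{n-1},Y_n,Y_{n'-1},Y_{n'}$ are within $2\eta$ of each other, and $Y_{n-1}\ge-\eta$. By (9) and $\tau_1\ge1$,
$$\mathcal T(x_n,x_{n'})\ge-\delta,\qquad \mathcal T(x_0,x_n)\ge-\delta.$$
If $x_n,x_{n'}\in\mathcal X_i$, then (5) gives $\mathcal Z_i(x_n)-\mathcal Z_i(x_{n'})\ge\xi/2$. So each piece is visited at most $1+2H/\xi$ times strictly between $\sigma_j$ and $\sigma_{j+1}$. Consequently, on $G$,
$$N\le K(J+1),\qquad K=1+p\,(1+2H/\xi). \tag{10}$$

**The number of fluctuations.** The function $\phi(s)=\max\{s+\eta,0\}^2$ is convex, differentiable and nondecreasing. Fix a horizon $n$, put $A_j=Y_{\min\{\sigma_j,n\}}$, and define
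$$D_j=\phi(A_{j+1})-\phi(A_j)-\phi'(A_j)(A_{j+1}-A_j).$$
Convexity gives $D_j\ge0$. On $G\cap\{\sigma_{j+1}\le n\}$, we have $D_j=(A_{j+1}-A_j)^2\ge\eta^2$. Optional sampling and $\phi'\ge0$ give
$$\mathbb E[D_j]\le\mathbb E[\phi(A_{j+1})]-\mathbb E[\phi(A_j)].$$
Summing over $j<n$, and using $A_n=Y_n\le H$, we obtain
$$\eta^2\sum_{j<n}\mathbb P\big(G\cap\{\sigma_{j+1}\le n\}\big)\le(H+\eta)^2.$$
Letting $n\to\infty$ gives $\mathbb E[J\,\mathbf 1_G]\le\gamma^{-2}$.

By (10), $\mathbb E[N\mid G]\le K(1+\gamma^{-3})$. Jensen's inequality now yields
$$g(x_0)\ge\mathbb P(G)\,\mathbb E[2^{-N}\mid G]\ge\gamma\,2^{-K(1+\gamma^{-3})}.$$
This bound is positive and does not depend on $x_0$, which proves (7). ∎
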